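# The Minimax Cost of Convex Regularization in Monte-Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex regularization replaces the maximum in the backups of Monte-Carlo Tree Search (MCTS) by a smooth function. Its convergence guarantees leave their constants unspecified, so they do not say how many simulations a wide tree needs, or which regularizer needs the fewest. We answer both questions for the estimation of the regularized root value. First, for every separable regularizer, branching factor $K$, depth $D$ and accuracy $\varepsilon$, we prove an explicit lower bound that holds for all adaptive planners. Second, we match it up to a factor polylogarithmic in $K$ per level. Finally, we evaluate the bound for the entropies used in practice. The sparse Tsallis entropy has complexity $\varepsilon^{-2}+K\varepsilon^{-4/3}$ at depth one, and each further level adds a term with a new exponent. At equal bias, its worst-case overhead over maximum entropy is $K^{8/9}$ at every fixed depth $D\ge2$. Up to logarithms, the Tsallis entropy of index $\alpha$ is optimal among all convex regularizers exactly when $1/2\le\alpha\le1$.

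## 1. Introduction

Monte-Carlo Tree Search evaluates a state by spending a budget of noisy simulations on the tree below it (Kocsis & Szepesvári, 2006). A large branching factor spreads this budget thinly, and regularization has been proposed as a remedy. Xiao et al. (2019) introduced MENTS, which backs up maximum-entropy values. Dam et al. (2021) extended the method to any strongly convex regularizer through the sampling rule E3W. They derived RENTS from the relative entropy and TENTS from the sparse Tsallis entropy. Their Theorems 1 and 4 bound the error of the root value, and they recommend the Tsallis entropy for problems with many actions. In the statistical part of these bounds, however, the effects of the tree and of the regularizer are absorbed in two constants $C$ and $\hat C$. No lower bound says how small these can be.

This paper determines that dependence. We associate with a regularizer an *effective number of leaves* $\Gamma_D(\varepsilon)\in[1,K^D]$, given by an optimization problem in $2D$ real variables. With noise variance $\sigma^2$, estimating the regularized root value to accuracy $\varepsilon$ takes
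$$
K^D+\sigma^2\,\Gamma_D(\varepsilon)/\varepsilon^2
$$
simulations. The lower bound loses a constant factor per level, and the upper bound loses $O(\log^5K)$ per level. The two therefore agree up to $(K^D)^{o(1)}$ as $K\to\infty$, uniformly in the depth, the accuracy, the noise and the regularizer.

In the worst case, the formula reverses the ranking suggested by earlier bounds. For maximum entropy, the branching-free error $\sigma/\sqrt n$ becomes attainable after about $K^D$ simulations. For the entropy of TENTS, no planner attains it before about $K^{D+2}$ simulations. Under a sparse policy, a small change in value can turn an ignored action into an important one, and the planner has to count the actions for which this has happened.

## 2. Preliminaries

### 2.1 Regularized trees

Consider a complete tree with $K\ge2$ actions per node, depth $D$ and deterministic transitions. Each leaf $\ell$ has an unknown mean $\mu_\ell\in\mathbb R$. This is the synthetic tree of Xiao et al. (2019) and Dam et al. (2021), with arbitrary means.

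A *separable regularizer* is a function $\Omega(p)=\sum_a\omega(p_a)$ on the probability simplex, where $\omega:[0,1]\to\mathbb R$ is continuous, strictly convex, and differentiable on $(0,1]$. We include the temperature in $\omega$. The backup is
$$
F(x)=\Omega^*(x)=\max_{p}\ \langle p,x\rangle-\Omega(p),\qquad x\in\mathbb R^K .
$$
It is monotone and symmetric, and it commutes with adding a constant to all coordinates. Its gradient is the maximizing policy $\pi$.

A leaf has value $\mu_\ell$, and an inner node has value $F(x)$, where $x$ lists the values of its children. We write $V(\mu)$ for the value of the root.

### 2.2 Planners and sample complexity

A *simulation* selects a leaf $\ell$ and returns an independent $\mathcal N(\mu_\ell,\sigma^2)$ sample. A *planner* is any randomized procedure that makes a bounded number of adaptively chosen simulations. It knows $K,D,\sigma$ and $\Omega$.

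Let $n_D(\varepsilon)$ be the least $n$ for which some planner, using at most $n$ simulations, returns $\hat V$ with
$$
\mathbb P\big(|\hat V-V(\mu)|\le\varepsilon\big)\ge 3/4\qquad\text{for every }\mu .
$$
The median of $O(\log(1/\delta))$ runs has failure probability at most $\delta$.

The letters $c,C$ denote positive absolute constants. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $D$ and on the Tsallis index. The symbol $\tilde\Theta$ also hides powers of $\log K$.

## 3. Sample complexity of regularized tree search

### 3.1 Legendre-Fenchel transform and effective number of leaves

Define $G(u)=\max_{0\le p\le1}\{pu-\omega(p)\}$. Its derivative $g=G'$ is the maximizing $p$. The function $g$ is continuous and nondecreasing, with limits $0$ and $1$, and
$$
g(u)\ge p\iff u\ge\omega'(p),\qquad 0<p\le1. \tag{1}
$$
For every policy $p$ and every real $\theta$, we have $\langle p,x\rangle-\Omega(p)\le\theta+\sum_aG(x_a-\theta)$. Choose $\theta^*$ with $\sum_ag(x_a-\theta^*)=1$. Equality then holds at $p_a=g(x_a-\theta^*)$, so
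$$
\pi_a=g(x_a-\theta^*),\qquad F(x)=\theta^*+\sum_aG(x_a-\theta^*)=\min_\theta\Big\{\theta+\sum_aG(x_a-\theta)\Big\}. \tag{2}
$$

Call a pair of real numbers $1\le s\le m\le K$ *$\varepsilon$-admissible* if
$$
\omega'(1/s)-\omega'(1/m)\le\varepsilon\sqrt s .
$$
By (1), this means that at a fixed threshold $\theta$, a bonus of $\varepsilon\sqrt s$ lifts the probability of an action from $1/m$ to at least $1/s$. Define
$$
\Lambda_0(\varepsilon)=\varepsilon^{-2},\qquad \Lambda_D(\varepsilon)=\max_{(s,m)\ \varepsilon\text{-admissible}}\ m\,\Lambda_{D-1}(\varepsilon\sqrt s). \tag{3}
$$
Unrolling the recursion gives $\Lambda_D(\varepsilon)=\Gamma_D(\varepsilon)/\varepsilon^2$, where
$$
\Gamma_D(\varepsilon)=\max\Big\{\prod_{i=1}^D\frac{m_i}{s_i}\ :\ 1\le s_i\le m_i\le K,\ \ \omega'\!\big(\tfrac1{s_i}\big)-\omega'\!\big(\tfrac1{m_i}\big)\le\varepsilon\sqrt{s_1\cdots s_i}\ \text{ for all } i\Big\}. \tag{4}
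$$
The maximum exists by compactness, and $1\le\Gamma_D\le K^D$.

### 3.2 Lower bound

**Theorem 1.** *For every separable regularizer, all $K\ge2$, $D\ge1$, and all $\sigma,\varepsilon>0$,*
$$
n_D(\varepsilon)\ \ge\ c^D\big(K^D+\sigma^2\Lambda_D(\varepsilon)\big).
$$

The hard tree hides up to about $s$ good subtrees among $m$ candidates. Each good subtree is better than the others by about $\varepsilon\sqrt s$. Admissibility ensures that, for some $j$, changing their number from $j$ to about $j+\sqrt j$ moves the root value by $\varepsilon$. Counting this accurately costs as much as examining a constant fraction of the candidates. Each candidate is itself a hard tree of depth $D-1$.

### 3.3 A matching backup and sampling rule

The planner is recursive. At a leaf it averages samples. At an inner node with child values $x_1,\dots,x_K$, it sets
$$
R=\lfloor\log_4K\rfloor,\qquad \eta=\frac{\varepsilon}{C_1(R+1)},\qquad s_r=4^{R-r},\qquad d_r=\eta\sqrt{s_r}\qquad(0\le r\le R),
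$$
where $C_1$ is a large absolute constant. Let $M_r$ be the largest $m$ for which $(s_r,m)$ is $\eta$-admissible.

The planner works with estimates $y_{a,r}$, each computed at most once and only when needed. To obtain $y_{a,r}$, it makes $O(\log K)$ recursive runs on child $a$ at accuracy $d_r/2$, takes their median, and subtracts $3d_r/2$.

1. **Screening.** Put $A_0=\{1,\dots,K\}$. For $r<R$, let $A_{r+1}$ consist of the $\min\{|A_r|,\lfloor M_r\rfloor\}$ actions of $A_r$ with the largest $y_{a,r}$. Let $t(a)$ be the last $r$ with $a\in A_r$.
2. **Random refinement.** For each $a$ and each $t(a)<r\le R$, draw an independent Bernoulli variable $\xi_{a,r}$ with mean $\rho_{a,r}=4^{t(a)-r}$.
3. **Backup.** Return $\hat V=\inf_\theta\hat H(\theta)$, where
$$
\hat H(\theta)=\theta+\sum_aG(y_{a,t(a)}-\theta)+\sum_a\sum_{r>t(a)}\frac{\xi_{a,r}}{\rho_{a,r}}\Big[G(y_{a,r}-\theta)-G(y_{a,r-1}-\theta)\Big]. \tag{5}
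$$

The planner aborts if it would exceed a budget specified in the proof. The last sum in (5) corrects the bias of the coarse estimates. The downward shift of $y_{a,r}$ makes every correction nonnegative when the estimates are accurate. This is why no quantitative smoothness of $F$ is needed.

**Theorem 2.** *Under the hypotheses of Theorem 1,*
$$
n_D(\varepsilon)\ \le\ (C\log^5K)^D\big(K^D+\sigma^2\Lambda_D(\varepsilon)\big).
$$

Both proofs proceed one level at a time, so they also apply when $\omega$ depends on the level. This covers discounting, which rescales the temperature at each level. Known edge rewards can be moved to the leaves.

## 4. Entropy regularizers

We now specialize to the Tsallis family
$$
\omega(p)=\tau\,\frac{p^\alpha-p}{\alpha(\alpha-1)},\qquad\alpha>0,
$$
with $\omega(p)=\tau p\log p$ at $\alpha=1$. MENTS uses $\alpha=1$ and TENTS uses $\alpha=2$. Dam et al. (2022) study tree search with general $\alpha$.

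### 4.1 Rates

**Corollary 1 (maximum and relative entropy).** *For maximum entropy, or relative entropy with respect to a fixed positive reference policy, and for $\varepsilon\le\tau$,*
$$
n_D(\varepsilon)=\tilde\Theta\Big(K^D+\frac{\sigma^2}{\varepsilon^2}+\frac{\sigma^2K^D}{\tau^2}\Big).
$$

**Corollary 2 (sparse Tsallis entropies).** *Let $\alpha>1$ and $q=\frac{2\alpha-2}{2\alpha-1}$. For $\varepsilon\le\tau$,*
$$
\Lambda_D(\varepsilon)\asymp\frac{K^D}{\tau^2}\,\max_{0\le j\le D}\Big(\frac{\tau^2}{K^{D-j}\varepsilon^2}\Big)^{q^j}.
$$

**Table 1.** Minimax number of simulations for $\sigma=\tau=1$ and $\varepsilon\le1$, up to powers of $\log K$.

| Entropy | $D=1$ | $D=2$ | Budget at which the rate $\varepsilon^{-2}$ begins |
|---|---|---|---|
| Maximum, relative | $\varepsilon^{-2}+K$ | $\varepsilon^{-2}+K^2$ | $K^D$ |
| Tsallis, $\alpha=2$ | $\varepsilon^{-2}+K\varepsilon^{-4/3}$ | $\varepsilon^{-2}+K^{4/3}\varepsilon^{-4/3}+K^2\varepsilon^{-8/9}$ | $K^{D+2}$ |

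### 4.2 Comparison at equal bias

Let $b=\max\Omega-\min\Omega$. This is the quantity $\tau(U_\Omega-L_\Omega)$ that controls the bias in Theorem 4 of Dam et al. (2021). With the normalization $\max\Omega=0$, we have
$$
\max_\ell\mu_\ell\le V(\mu)\le\max_\ell\mu_\ell+Db. \tag{6}
$$
We measure regularizers of range $b$ against the benchmark
$$
n^\circ(\varepsilon)=K^D+\sigma^2\big(\varepsilon^{-2}+K^Db^{-2}\big).
$$

**Theorem 3.** *Fix $D\ge1$.*

*(a) Every continuous convex regularizer of range $b>0$, separable or not, has $n_D(\varepsilon)\gtrsim n^\circ(\varepsilon)$ for all $\varepsilon\le b$.*

*(b) For the Tsallis entropy of fixed index $\alpha$,*
$$
\sup_{\sigma>0,\ \varepsilon\le b}\frac{n_D(\varepsilon)}{n^\circ(\varepsilon)}=\tilde\Theta\big(K^{\kappa}\big),\qquad
\kappa=\begin{cases}\dfrac{1-2\alpha}{2-2\alpha}, & 0<\alpha<\tfrac12,\\[2mm] 0, & \tfrac12\le\alpha\le1,\\[1mm] \displaystyle\max_{1\le j\le D}\ j\Big(\frac{2\alpha-2}{2\alpha-1}\Big)^j, & \alpha>1.\end{cases}
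$$

Thus the indices in $[1/2,1]$ are optimal among all convex regularizers, up to logarithms and at all accuracies at once. Every other index loses a power of $K$. For $\alpha=2$, the exponent is $2/3$ at depth one and $8/9$ at every greater depth.

**Remarks.** At equal temperature, the bias bound of TENTS is smaller than that of MENTS by a factor of order $\log K$. Lowering the temperature of maximum entropy removes this difference at a polylogarithmic cost in simulations, whereas sparsity has a polynomial cost. These are worst-case statements about estimating each regularizer's own value. They do not contradict experiments on particular trees.

Theorem 2 also shows how much E3W can be improved. Its uniform exploration weight is a constant times $K/\log(N+1)$ at a node visited $N$ times. With this weight truncated at one, E3W samples uniformly until $N$ is exponential in $K$. Uniform sampling needs order $\sigma^2K^D/\varepsilon^2$ simulations when a single leaf dominates the value. Theorem 2 replaces $K^D$ here by $\Gamma_D(\varepsilon)$, and Theorem 1 shows that essentially no further gain is possible.

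## 5. Related Work

Xiao et al. (2019) proved an asymptotic lower bound for estimating a softmax value at depth one, with $K$ fixed and the budget tending to infinity. It corresponds to the term $\sigma^2/\varepsilon^2$ above. Dam et al. (2021; 2022) state upper bounds for general regularizers. Painter et al. (2023) show that the maximum-entropy objective can favor actions that are suboptimal for the original objective.

The closest finite-sample result we know is that of Baharav et al. (2022). They estimate a function $f$ of $K$ arm means with $L$-Lipschitz gradient, under unit noise, using $O(\|\nabla f(\mu)\|_1^2\varepsilon^{-2}+K^2L\varepsilon^{-1}\log K)$ samples. Their lower bound concerns linear functions and static allocations. For the depth-one problems in Table 1, their upper bound is $\tilde O(\varepsilon^{-2}+K^2/\varepsilon)$. Our results replace it by the optimal rates and extend these to every depth and every separable regularizer. Wang et al. (2022) find adaptive rates for the mean, median, trimmed mean and maximum in infinite-armed bandits.

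Grill et al. (2019) and Dam (2026) use smooth backups to obtain upper bounds for planning with stochastic transitions. Liu (2026) gives sharp rates for learning KL-regularized policies from a generative model. We know of no earlier minimax characterization of value estimation as a function of the regularizer.

Several ideas in our proofs come from earlier work. Lee & Valiant (2021) determined the adaptive cost of estimating the fraction of positive coins in a population, which is a one-level analogue of our counting problem. Ben-David & Blais (2020) composed query lower bounds by requiring squared Hellinger distance to be at most linear in expected cost, and we use the same invariant. They obtain it from a minimax theorem, while here it follows from symmetry. Formula (2) is the dual form of an optimized certainty equivalent (Ben-Tal & Teboulle, 2007). The screening step resembles sequential halving (Karnin et al., 2013). The corrections in (5) are randomized multilevel Monte Carlo terms (Giles, 2008; Blanchet & Glynn, 2015). Giles & Haji-Ali (2019) combine multilevel estimation with adaptive sampling.

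## 6. Conclusion

The recursion (3) determines the cost of estimating a regularized root value in a wide tree. It shows that sparse entropies are polynomially more expensive than maximum entropy in the worst case, and it identifies $[1/2,1]$ as the range of optimal Tsallis indices. Our bounds differ by $O(\log^5K)$ per level, so they do not settle the dependence on depth when $K$ is small. Stochastic transitions, and a formula for non-separable or action-dependent regularizers, remain open.

## A. Proofs

Lemma 1 records how $\Lambda_D$ scales. Lemmas 2–4 show that counting hard subtrees multiplies their hardness by the number of candidates. Lemma 5 shows that the count affects the root value. Together they give Theorem 1. We then analyze the planner, and finally evaluate (3) for the entropies.

**Lemma 1.** *For $t\ge1$, $\ t^{-2}\Lambda_D(\varepsilon)\le\Lambda_D(t\varepsilon)\le\Lambda_D(\varepsilon)$.*

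*Proof.* Increasing $\varepsilon$ relaxes the constraints in (4), which gives the first inequality.

We prove the second by induction on $D$, the case $D=0$ being clear. Let $(s,m)$ be $t\varepsilon$-admissible, and put $s'=\min\{m,t^2s\}$. If $s'=m$, then $(s',m)$ is trivially $\varepsilon$-admissible. Otherwise it is $\varepsilon$-admissible because $\omega'(1/s')\le\omega'(1/s)$ and $\varepsilon\sqrt{s'}=t\varepsilon\sqrt s$. In both cases $\varepsilon\sqrt{s'}\le t\varepsilon\sqrt s$, so
$$
m\Lambda_{D-1}(t\varepsilon\sqrt s)\le m\Lambda_{D-1}(\varepsilon\sqrt{s'})\le\Lambda_D(\varepsilon).\qquad∎
$$

### A.1 The lower bound

Write $\operatorname{aff}(P,Q)=\int\sqrt{dP\,dQ}$ for the Hellinger affinity. It is multiplicative over products, and it cannot decrease when the same map is applied to both distributions. It also satisfies the standard inequalities
$$
\tfrac12\mathrm{TV}(P,Q)^2\le1-\operatorname{aff}(P,Q)\le\tfrac12\mathrm{KL}(P\|Q). \tag{7}
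$$

A *testing problem* consists of two mean vectors $\mu^0,\mu^1$ and a group $\mathcal G$ of automorphisms of the tree. Let $\nu^i$ be the law of $\mu^i$ after relabeling the leaves by a uniform element of $\mathcal G$. Since $F$ is symmetric, $V$ is constant on the support of $\nu^i$. The *gap* of the problem is $V(\mu^1)-V(\mu^0)$.

The *transcript* of a planner consists of its random seed, its chosen leaves and its observations. Let $P^i$ be the law of the transcript when $\mu\sim\nu^i$, and let $T$ be the number of simulations. The problem is *$N$-hard* if every planner satisfies
$$
1-\operatorname{aff}(P^0,P^1)\le\mathbb E^0[T]/N .
$$

**Lemma 2.** *Let $n>0$ and $0<a_0<1$. Suppose that every planner with $T\le n$ has $\operatorname{aff}(P^0,P^1)\ge a_0$. Then the problem is $N$-hard with $N=a_0^2n/\big(4+4\log(2/a_0)\big)$.*

*Proof.* Take any planner with $H=1-\operatorname{aff}(P^0,P^1)>0$. Run it $k=\lceil H^{-1}\log(2/a_0)\rceil$ times, relabeling the leaves by a fresh uniform element of $\mathcal G$ before each run. For every $\mu$ in the support of $\nu^i$, the $k$ transcripts are independent with law $P^i$.

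Output these transcripts, without the relabelings. If the total number of simulations is about to exceed $n$, stop and output a failure symbol instead. By Markov's inequality, failure has probability at most $k\,\mathbb E^0[T]/n$ under $\nu^0$. The hypothesis applies to this new planner, so
$$
a_0\le(1-H)^k+\sqrt{k\,\mathbb E^0[T]/n}\le a_0/2+\sqrt{k\,\mathbb E^0[T]/n}.
$$
Since $k\le(1+\log(2/a_0))/H$, we obtain $H\le\mathbb E^0[T]/N$. ∎

**Lemma 3.** *Let $e_l$ be the $l$-th elementary symmetric polynomial of $\lambda_1,\dots,\lambda_u\in[1/2,2]$. For integers $1\le h\le i$ with $i+h<u$,*
$$
e_{i-h}\,e_{i+h}\ge e_i^2\exp\Big(-\frac{h^2}{i-h+1}-\frac{4h^2}{u-i-h}\Big).
$$

*Proof.* For $l<u$, draw an $l$-element subset of $\{1,\dots,u\}$ with probability proportional to the product of its $\lambda_a$. Let $w_{a,l}$ be the probability that it contains $a$. Then $\sum_aw_{a,l}=l$ and
$$
\Phi_l:=\frac{(l+1)e_{l+1}}{e_l}=\sum_a\lambda_a(1-w_{a,l})\ge\frac{u-l}2 .
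$$
The odds $w_{a,l}/(1-w_{a,l})$ equal $\lambda_ae^{(a)}_{l-1}/e^{(a)}_l$, where the superscript means that $\lambda_a$ is omitted. By Newton's inequalities, $e^{(a)}_l$ is log-concave in $l$. Hence $w_{a,l}$ is nondecreasing in $l$, and
$$
\Phi_l-\Phi_{l+h}=\sum_a\lambda_a(w_{a,l+h}-w_{a,l})\le2h .
$$
Therefore
$$
\frac{e_i^2}{e_{i-h}e_{i+h}}=\prod_{l=i-h}^{i-1}\frac{l+h+1}{l+1}\cdot\frac{\Phi_l}{\Phi_{l+h}}\le\Big(1+\frac h{i-h+1}\Big)^h\Big(1+\frac{4h}{u-i-h}\Big)^h .
$$
The claim follows from $1+v\le\exp v$. ∎

Given a testing problem of depth $D-1$, we define the *$(M,k)$-counting problem* of depth $D$, for integers $k\ge0$ and $2(k+1)^2\le M\le K$. The first $M$ children of the root are *candidates*. All leaves below the other children have one fixed mean. Under hypothesis $0$, exactly $2k^2$ candidates carry $\mu^1$. Under hypothesis $1$, exactly $2(k+1)^2$ do. The remaining candidates carry $\mu^0$. The group consists of all permutations of the candidates, combined with arbitrary elements of $\mathcal G$ inside each candidate.

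**Lemma 4.** *If the problem of depth $D-1$ is $N$-hard and $M\ge16(k+1)^2$, then the $(M,k)$-counting problem is $c_0MN$-hard, for an absolute constant $c_0>0$.*

*Proof.* Put $j=2k^2+2k+1$ and $h=2k+1$, so that the two counts are $j-h$ and $j+h$. Note that
$$
j\le3(k^2+1),\qquad h^2\le5(k^2+1),\qquad j\le M/2 .
$$
Fix a planner with $T\le n:=\beta MN$, where $\beta=10^{-3}$. By Lemma 2, it suffices to bound its affinity below by an absolute constant.

*Likelihood ratios.* For a set $S$ of candidates, let $P_S$ be the law of the transcript when the candidates in $S$ are drawn from $\nu^1$ and the others from $\nu^0$, independently. The planner's choices cancel in likelihood ratios, so
$$
dP_S=\prod_{a\in S}\lambda_a\ dP_\emptyset .
$$
Here $\lambda_a\in(0,\infty)$ is the ratio of the $\nu^1$-averaged to the $\nu^0$-averaged likelihood of the observations made below $a$. Call $a$ *resolved* if $\lambda_a\notin[1/2,2]$.

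Let $T_a$ count the simulations below $a$, and suppose $a\notin S$. A planner with access only to subtree $a$ can generate all the other subtrees itself. Hence
$$
1-\operatorname{aff}(P_S,P_{S\cup\{a\}})\le\mathbb E_S[T_a]/N .
$$
If two densities $f_0,f_1$ have ratio outside $[1/2,2]$, then
$$
(\sqrt{f_0}-\sqrt{f_1})^2\ge(1-2^{-1/2})^2\max\{f_0,f_1\}\ge\tfrac1{12}\max\{f_0,f_1\}.
$$
Since $\int(\sqrt{f_0}-\sqrt{f_1})^2=2(1-\operatorname{aff})$, it follows that
$$
\max\big\{P_S(a\text{ resolved}),\ P_{S\cup\{a\}}(a\text{ resolved})\big\}\le24\,\mathbb E_S[T_a]/N. \tag{8}
$$

*Few candidates are resolved.* Let $X$ and $Y$ count the resolved candidates inside and outside $S$, respectively. Take $S$ uniform of the intermediate size $j$. Summing (8) over sets of size $j$ gives $\mathbb EY\le24\beta M$. Summing it over sets of size $j-1$ gives
$$
\mathbb EX\le\frac{\binom M{j-1}}{\binom Mj}\,24\beta M=\frac{24\beta Mj}{M-j+1}\le48\beta j\le144\beta(k^2+1).
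$$
By Markov's inequality, the event $E=\{X\le k^2,\ Y\le M/4\}$ has probability at least $1-240\beta\ge3/4$.

*The unresolved candidates hide the count.* Let $U$ be the set of unresolved candidates, and append $S\setminus U$ to the transcript. The extended transcript determines $X$, $Y$ and $E$. Let $Q_l$ be its law when $S$ is uniform of size $l$. With respect to the product of $P_\emptyset$ and counting measure, $Q_l$ has density
$$
\binom Ml^{-1}\Big(\prod_{a\in S\setminus U}\lambda_a\Big)\ e_{l-X}\big((\lambda_a)_{a\in U}\big).
$$
On $E$, apply Lemma 3 with $u=|U|$ and $i=j-X$. We have $i-h\ge k^2$ and
$$
u-i-h=M-Y-2(k+1)^2\ge10(k+1)^2\ge2h^2 .
$$
Thus $e_{i-h}e_{i+h}\ge\exp(-7)\,e_i^2$. Also $\binom M{j-h}\binom M{j+h}\le\binom Mj^2$. Together these give
$$
\sqrt{dQ_{j-h}\,dQ_{j+h}}\ge\exp(-7/2)\,dQ_j\quad\text{on }E .
$$
Hence $\operatorname{aff}(Q_{j-h},Q_{j+h})\ge\frac34\exp(-7/2)$. Forgetting $S\setminus U$ cannot decrease the affinity. ∎

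**Lemma 5.** *Let $(s,m)$ be $\varepsilon$-admissible with $m\ge32$, and put $M=\lfloor m/2\rfloor$. Suppose that the problem of depth $D-1$ has gap $\Delta\ge2\varepsilon\sqrt s$. Then there is a $k\ge0$ with $16(k+1)^2\le M$ such that, for a sufficiently low fixed mean, the $(M,k)$-counting problem has gap at least $\Delta/(200\sqrt s)$.*

*Proof.* Put $k_*=\max\{1,\lfloor\sqrt{s/32}\rfloor\}$ and $J=2k_*^2$. Then
$$
16k_*^2\le M,\qquad J\ge s/64,\qquad k_*\le\sqrt s .
$$
Translate all means so that $V(\mu^0)=0$. As the fixed mean tends to $-\infty$, the backup at the root converges to the backup over the $M$ candidates alone, minus the constant $(K-M)\omega(0)$. This follows from the continuity of $\Omega$ on the compact simplex.

Let $f(l,t)$ be the $M$-action backup when $l$ coordinates equal $t$ and the others equal $0$. By (2), there is a $\theta$, depending on $t$, with
$$
\partial_tf(J,t)=Jg(t-\theta)=1-(M-J)g(-\theta)\ge0 .
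$$
Let $t\ge\varepsilon\sqrt s$. If $g(-\theta)<1/m$, this derivative is at least $1/2$. Otherwise, (1) and admissibility give
$$
t-\theta\ge\varepsilon\sqrt s+\omega'(1/m)\ge\omega'(1/s),
$$
so the derivative is at least $J/s\ge1/64$.

Integrating over $[\Delta/2,\Delta]$ and using $f(J,0)=f(0,\Delta)$, we get $f(J,\Delta)-f(0,\Delta)\ge\Delta/128$. So some $k\in\{0,\dots,k_*-1\}$ satisfies
$$
f\big(2(k+1)^2,\Delta\big)-f\big(2k^2,\Delta\big)\ge\frac{\Delta}{128\sqrt s}.
$$
For a sufficiently low fixed mean, the actual gap is therefore at least $\Delta/(200\sqrt s)$. ∎

**Proof of Theorem 1.** We show by induction that, for every $\varepsilon>0$, there is a problem of depth $D$ with gap at least $\varepsilon$ that is $c_1^D\sigma^2\Lambda_D(\varepsilon)$-hard. Here $c_1=200^{-2}\min\{c_0/3,1/32\}$.

At depth $0$, take the means $0$ and $\varepsilon$. The chain rule gives $\mathrm{KL}(P^0\|P^1)=\mathbb E^0[T]\,\varepsilon^2/(2\sigma^2)$, and (7) gives the claim.

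At depth $D$, let $(s,m)$ attain the maximum in (3). By induction and Lemma 1, there is a problem of depth $D-1$ with gap $\Delta\ge200\,\varepsilon\sqrt s$ that is $N$-hard, where
$$
N=200^{-2}c_1^{D-1}\sigma^2\Lambda_{D-1}(\varepsilon\sqrt s).
$$
If $m\ge32$, Lemmas 4 and 5 give a problem with gap at least $\varepsilon$ and hardness $c_0mN/3$. If $m<32$, place the smaller problem below one child and give all other leaves a very low fixed mean. The gap is then at least $\Delta/2\ge\varepsilon$, and the hardness is $N\ge mN/32$. This completes the induction.

Apply the claim at $3\varepsilon$. A successful estimator distinguishes the two hypotheses, so $\mathrm{TV}(P^0,P^1)\ge1/2$. By (7) and Lemma 1,
$$
n_D(\varepsilon)\ge c_1^D\sigma^2\Lambda_D(\varepsilon)/72 .
$$

Finally, suppose that a planner makes fewer than $K^D/2$ simulations. Under $\mu=0$, some leaf is visited with probability less than $1/2$. Raising its mean makes $V$ arbitrarily large, but changes the law of the transcript by less than $1/2$ in total variation. Hence $n_D(\varepsilon)\ge K^D/2$. Averaging the two bounds proves the theorem. ∎

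### A.2 The upper bound

Fix an inner node with child values $x$, and let $\pi$ and $\theta^*$ be as in (2). For the analysis, imagine that the whole table $(y_{a,r})$ is generated in advance, and that the planner pays only for the entries it reads. Call the table *accurate* if
$$
x_a-2d_r\le y_{a,r}\le x_a-d_r\qquad\text{for all }a,r. \tag{9}
$$
There are $K(R+1)$ entries, each based on the median of $O(\log K)$ runs. So the table is accurate with probability at least $0.95$. Since $d_{r-1}=2d_r$, (9) implies
$$
0\le y_{a,r}-y_{a,r-1}\le3d_r . \tag{10}
$$

**Lemma 6.** *If the table is accurate, then $\pi_a/\rho_{a,r}\le\eta^2/d_r^2$ whenever $t(a)<r\le R$.*

*Proof.* Write $t=t(a)$. Action $a$ is discarded in round $t$, so $M_t<K$. By the maximality of $M_t$ and the continuity of $\omega'$,
$$
\omega'(1/s_t)-\omega'(1/M_t)=d_t .
$$
Suppose that $\pi_a\ge1/s_t$. By (9), every $a'$ with $y_{a',t}\ge y_{a,t}$ has $x_{a'}\ge x_a-d_t$. By (1),
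$$
x_{a'}-\theta^*\ge\omega'(1/s_t)-d_t=\omega'(1/M_t),
$$
so $\pi_{a'}\ge1/M_t$. There are at most $\lfloor M_t\rfloor$ such actions, including $a$ itself. Then $a$ would have been kept, a contradiction.

Hence $\pi_a<1/s_t=\eta^2/d_t^2$. Dividing by $\rho_{a,r}=d_r^2/d_t^2$ proves the claim. ∎

**Lemma 7.** *Conditionally on any accurate table, $|\hat V-F(x)|\le C_2(R+1)\eta$ with probability at least $0.95$, where $C_2$ is an absolute constant that does not depend on $C_1$.*

*Proof.* Define the truncated conjugates $G_a(u)=\max_{0\le p\le\pi_a}\{pu-\omega(p)\}$. They satisfy $G_a\le G$ and $G_a'=\min\{g,\pi_a\}$. Put
$$
I_{a,r}(\theta)=\int_{y_{a,r-1}}^{y_{a,r}}\min\{g(u-\theta),\pi_a\}\,du,\qquad Z(\theta)=\sum_a\sum_{r>t(a)}\Big(\frac{\xi_{a,r}}{\rho_{a,r}}-1\Big)I_{a,r}(\theta).
$$

*Reduction to $Z$.* For $u\le x_a$, we have $g(u-\theta^*)\le\pi_a$. So at $\theta^*$ the brackets in (5) equal $I_{a,r}(\theta^*)$. Telescoping gives
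$$
\hat V\le\hat H(\theta^*)=\theta^*+\sum_aG(y_{a,R}-\theta^*)+Z(\theta^*)\le F(x)+Z(\theta^*).
$$
For arbitrary $\theta$, the brackets are at least $I_{a,r}(\theta)$, by (10). Using $G\ge G_a$ in the first sum of (5) and telescoping again,
$$
\hat H(\theta)\ge\theta+\sum_aG_a(y_{a,R}-\theta)+Z(\theta)\ge\sum_a\pi_ay_{a,R}-\Omega(\pi)+Z(\theta)\ge F(x)-2\eta+Z(\theta).
$$
Hence $|\hat V-F(x)|\le2\eta+\sup_\theta|Z(\theta)|$.

*One value of $\theta$.* By (10), $0\le I_{a,r}\le3\pi_ad_r$. Lemma 6 then gives
$$
\frac{I_{a,r}}{\rho_{a,r}}\le\frac{3\eta^2}{d_r}\le3\eta,\qquad \sum_a\sum_{r>t(a)}\frac{I_{a,r}^2}{\rho_{a,r}}\le\sum_a\sum_{r>t(a)}9\pi_a\eta^2\le9R\eta^2 .
$$
The terms of $Z(\theta)$ are independent and centered. By Bernstein's inequality, for every $v>0$,
$$
\mathbb P\big(|Z(\theta)|>3\eta\sqrt{2Rv}+2\eta v\big)\le2\exp(-v). \tag{11}
$$
The same bound holds for the limits at $\theta=\pm\infty$.

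*All values of $\theta$.* Write $Z=\hat W-W$, where $W=\sum I_{a,r}$ and $\hat W=\sum\xi_{a,r}I_{a,r}/\rho_{a,r}$, both sums being over $a$ and $r>t(a)$. Both functions are continuous and nonincreasing in $\theta$. By (9), $0\le W\le2d_0=2^{R+1}\eta$.

Choose a grid of at most $2^{R+1}+1$ points, including $\pm\infty$, such that $W$ changes by at most $\eta$ between consecutive points. The grid depends only on the table. By monotonicity, $\sup_\theta|Z(\theta)|$ exceeds the maximum of $|Z|$ over the grid by at most $\eta$. Now apply (11) at each grid point, with $v=\log\big(40(2^{R+1}+1)\big)=O(R+1)$, and take a union bound. ∎

**Proof of Theorem 2.** Take $C_1=\max\{1,C_2\}$. By Lemma 7, the planner without the abort rule has error at most $\varepsilon$ with probability at least $0.9$.

We show by induction that $n_D(\varepsilon)\le B_D\big(K^D+\sigma^2\Lambda_D(\varepsilon)\big)$ for all $\varepsilon$, with $B_0=4$ and $B_D=C(\log^5K)B_{D-1}$. The case $D=0$ is Chebyshev's inequality.

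By the induction hypothesis and Lemma 1, an entry $y_{a,r}$ costs at most
$$
b_r=C'(\log K)B_{D-1}\big(K^{D-1}+\sigma^2\Lambda_{D-1}(d_r)\big)
$$
simulations, for an absolute constant $C'$. Lemma 1 also gives $b_t\le b_r\le4^{r-t}b_t$ for $r\ge t$. So for any table, accurate or not, the expected cost of action $a$ is at most
$$
\sum_{r\le t(a)}b_r+\sum_{r>t(a)}\rho_{a,r}(b_r+b_{r-1})\le2(R+1)\,b_{t(a)} .
$$

By (3), $M_r\Lambda_{D-1}(d_r)\le\Lambda_D(\eta)$. Moreover $|A_0|=K\le4s_0\le4M_0$, and $|A_r|\le M_{r-1}$ for $r\ge1$. With Lemma 1, this yields
$$
\sum_a\Lambda_{D-1}(d_{t(a)})\le\sum_{r=0}^R|A_r|\,\Lambda_{D-1}(d_r)\le4(R+1)\Lambda_D(\eta)\le4C_1^2(R+1)^3\Lambda_D(\varepsilon).
$$
Since $R+1=O(\log K)$, the expected total cost is
$$
O(\log^5K)\,B_{D-1}\big(K^D+\sigma^2\Lambda_D(\varepsilon)\big).
$$
Let the planner abort at twenty times this bound. By Markov's inequality, this adds at most $0.05$ to the failure probability, which stays below $1/4$. ∎

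### A.3 The entropies

**Proof of Corollary 1.** For maximum entropy, the backups compose to
$$
V(\mu)=\tau\log\sum_\ell\exp(\mu_\ell/\tau).
$$
A fixed positive reference policy only adds a known constant to each $\mu_\ell$. So both problems are equivalent to the depth-one maximum-entropy problem with $K^D$ actions.

In that problem, admissibility reads $\tau\log(m/s)\le\varepsilon\sqrt s$. It is preserved when $s$ and $m$ are increased by a common factor, so we may take $m=K^D$. The effective number of leaves is then the largest $\Gamma\in[1,K^D]$ with
$$
\Gamma\log^2\Gamma\le w:=K^D\varepsilon^2/\tau^2 .
$$
For every $\varepsilon$, this gives $\Gamma\le3+w$. For $\varepsilon\le\tau$, it also gives $\Gamma\ge\max\{1,w/\log^2(3K^D)\}$. Now apply Theorems 1 and 2. In particular, the upper bound of the corollary holds for all $\varepsilon>0$. ∎

**Proof of Corollary 2.** Put $z=\tau^2/\varepsilon^2\ge1$ and $s_*=\min\{K,z^{1/(2\alpha-1)}\}$. Admissibility reads
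$$
\frac{\tau}{\alpha-1}\big(s^{1-\alpha}-m^{1-\alpha}\big)\le\varepsilon\sqrt s .
$$
If $m\ge2s$, this forces $s\gtrsim z^{1/(2\alpha-1)}\ge s_*$. By Lemma 1, $m\Lambda_{D-1}(\varepsilon\sqrt s)\lesssim K\Lambda_{D-1}(\varepsilon\sqrt{s_*})$. If $m<2s$, Lemma 1 gives
$$
m\Lambda_{D-1}(\varepsilon\sqrt s)\le2K\Lambda_{D-1}(\varepsilon\sqrt K)\le2K\Lambda_{D-1}(\varepsilon\sqrt{s_*}).
$$
Conversely, $(\min\{K,C_\alpha s_*\},K)$ is admissible for a large enough constant $C_\alpha\ge1$. Hence
$$
\Lambda_D(\varepsilon)\asymp K\Lambda_{D-1}(\varepsilon\sqrt{s_*}).
$$

Passing from $\varepsilon$ to $\varepsilon\sqrt{s_*}$ replaces $z$ by $\max\{z/K,z^q\}\ge1$. The maps $z\mapsto z/K$ and $z\mapsto z^q$ are increasing, so $D$ iterations give the maximum over all their compositions of length $D$. Since $(z/K)^q\ge z^q/K$, it is best to perform all divisions first. With $D-j$ divisions and $j$ powers, the result is $(z/K^{D-j})^{q^j}$. Finally, $\Lambda_0(\varepsilon)=z/\tau^2$. ∎

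**Proof of Theorem 3.** (a) The bound $n_D\ge K^D/2$ was proved without using separability. For the other two terms, take a successful planner with budget $n$, and compare $\mu=0$ with two alternatives.

The first alternative adds $3\varepsilon$ to every leaf. The second adds $(D+3)b$ to the leaf with the fewest expected visits under $\mu=0$. Both raise $V$ by at least $3\varepsilon$, the second by (6). The KL divergences between the transcript laws are at most
$$
\frac{9n\varepsilon^2}{2\sigma^2}\qquad\text{and}\qquad\frac{n(D+3)^2b^2}{2\sigma^2K^D}.
$$
By Pinsker's inequality, each must be at least $1/2$. This proves (a).

(b) For $\alpha=1$, we have $b=\tau\log K$, and the claim follows from (a) and the upper bound of Corollary 1. Now let $\alpha\ne1$. By Theorems 1 and 2, it suffices to evaluate
$$
\sup_{\varepsilon\le b}\ \frac{\Lambda_D(\varepsilon)}{\max\{\varepsilon^{-2},K^Db^{-2}\}}.
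$$
By Lemma 1, this ratio is nondecreasing up to $\varepsilon_D:=bK^{-D/2}$ and nonincreasing afterwards. Its supremum, over $\varepsilon\le b$ or over all $\varepsilon>0$, is therefore $\Gamma_D(\varepsilon_D)$. We show that $\Gamma_D(\varepsilon_D)\asymp K^\kappa$.

*The case $\alpha>1$.* Here $b\asymp\tau$. Lemma 1 and Corollary 2 give
$$
\Gamma_D(\varepsilon_D)\asymp\Gamma_D(\tau K^{-D/2})\asymp\max_{0\le j\le D}K^{jq^j}.
$$

*The case $\alpha<1$.* Here $b\asymp\tau K^{1-\alpha}$. With $d=\varepsilon\sqrt s$, admissibility reads
$$
\frac\tau{1-\alpha}\big(m^{1-\alpha}-s^{1-\alpha}\big)\le d .
$$
So either $m<2s$, or $d\gtrsim b(m/K)^{1-\alpha}$. In both cases,
$$
\frac m{d^2}\lesssim\frac1{\varepsilon^2}+\frac{K^{\max\{1,\,2-2\alpha\}}}{b^2}. \tag{12}
$$
We claim that, for all $\varepsilon>0$,
$$
\Lambda_D(\varepsilon)\lesssim K^\kappa\big(\varepsilon^{-2}+K^Db^{-2}\big). \tag{13}
$$

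For $D=1$ and $\alpha\ge1/2$, this is (12). For $D=1$ and $\alpha<1/2$, it suffices to check $\varepsilon=\varepsilon_1=b/\sqrt K$. There, either $m<2s$ or $(m/K)^{1-\alpha}\lesssim\sqrt{s/K}$. The latter gives
$$
m/s\lesssim(K/s)^{1-1/(2-2\alpha)}\le K^\kappa .
$$
For $D\ge2$, the induction hypothesis gives
$$
m\Lambda_{D-1}(d)\lesssim K^\kappa\big(m/d^2+K^Db^{-2}\big).
$$
Then (12) yields (13), because $\max\{1,2-2\alpha\}\le D$.

For the reverse inequality, $\Gamma_D\ge1$ suffices when $\alpha\ge1/2$. When $\alpha<1/2$, choose in (4)
$$
s_i=m_i=K\quad(i<D),\qquad s_D=1,\qquad m_D=\max\{1,c_\alpha K^\kappa\}.
$$
The first $D-1$ constraints hold trivially. At $\varepsilon=\varepsilon_D$, the right side of the last constraint is $b/\sqrt K\asymp\tau K^{1/2-\alpha}=\tau K^{\kappa(1-\alpha)}$. So it holds for a small enough $c_\alpha>0$, and $\Gamma_D(\varepsilon_D)\gtrsim K^\kappa$. ∎
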